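# Rapid mixing for independent sets when only the claw centres have bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyer and Greenhill proved that their insert/delete/drag chain for independent sets is rapidly mixing when $\lambda\le 2/(\Delta-2)$, where $\Delta\ge3$ is the maximum degree of the graph. Later work reached the uniqueness threshold $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. We show that the degree bound is needed only at the centres of induced claws. If these vertices have degree at most $\Delta$, then the chain is rapidly mixing for all $\lambda\le\lambda_c(\Delta)$, however large the other degrees are. This range is best possible.

For $\lambda\le(1-\delta)\lambda_c(\Delta)$, the relaxation time on $n$ vertices is $O_\delta((1+\lambda\kappa)n)$. Here $\kappa$ is the largest number of vertices which close a given induced path into an induced even cycle. If, in addition, $\lambda$ times the maximum degree is bounded, then the mixing time is $O(n\log n)$. On claw-free graphs the relaxation time is at most $16(1+\lambda)(1+2\lambda\kappa)n$ for every $\lambda$. No such bound holds without drag moves.

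## 1 Introduction

The hard-core model on a graph $G$ gives each independent set $X$ the probability $\pi(X)=\lambda^{|X|}/Z$, where $\lambda>0$ is the *fugacity*. Dyer and Greenhill [14] studied a Markov chain for $\pi$ which inserts a vertex, deletes a vertex, or drags an occupied vertex along an edge. Their main theorem gives mixing time $O(n\log n)$ for $\lambda<2/(\Delta-2)$, and a polynomial bound at equality, on graphs of maximum degree $\Delta$.

The correct range in terms of the maximum degree is now known. Weitz [28] gave an approximate counting algorithm for
$$\lambda<\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}.$$
In this range the insert/delete chain has polynomial mixing time [2], and in fact mixing time $O(n\log n)$ [12], with a constant independent of $\Delta$ [8, 9]. At $\lambda_c(\Delta)$ the mixing time is polynomial [5, 11, 19]. Just above $\lambda_c(\Delta)$, local chains can be exponentially slow [24]. For any larger $\lambda$, approximate counting is hard unless $\mathrm{NP}=\mathrm{RP}$ [25, 26]. A wider range therefore requires a finer parameter than the maximum degree. The least eigenvalue [4] and the local connective constant [16] have been used for this purpose.

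A *claw* is an induced copy of $K_{1,3}$, and its *centre* is its vertex of degree three. A separate line of work concerns claw-free graphs, where no restriction on $\lambda$ is needed. Jerrum and Sinclair [18] proved rapid mixing for line graphs, and Matthews [22] for all claw-free graphs; see also [15]. For claw-free graphs of bounded degree the mixing time is $O(n\log n)$ [10, 17]. These results do not cover the class of all graphs of maximum degree three.

In this paper we prove a theorem which joins the two lines. Suppose that every claw centre of $G$ has degree at most $\Delta$, and put no restriction on the other vertices. We show that the Dyer–Greenhill chain is rapidly mixing for $\lambda\le\lambda_c(\Delta)$. If $\lambda$ is bounded away from $\lambda_c(\Delta)$, and $\lambda$ times the maximum degree is bounded, then the mixing time is $O(n\log n)$.

The difficulty is that a claw-free region of large degree can carry a disagreement for a long distance with almost no loss. We deal with this in two steps.

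First, we bound the relaxation time on claw-free graphs. As in [18], two independent sets are compared along the paths of their symmetric difference. The new idea is to sweep each path once in each direction and to multiply the two telescoping sums. With suitable weights, this removes all dependence on the length of the path.

Second, we show that the claw centres are only weakly correlated with each other for $\lambda<\lambda_c(\Delta)$, even when they are joined through regions of large degree. The two steps can be combined because a claw centre influences such a region only through the ends of paths.

The rest of this section reviews the localisation method. Section 2 defines the chain and collects some standard facts. Claw-free graphs are treated in Section 3, and correlations in the presence of claws in Section 4. The main result, Theorem 5.1, is proved in Section 5 and compared there with earlier bounds.

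### 1.1 A review of localisation

We write $T+v$ for $T\cup\{v\}$, where $v\notin T$. Let $\mathcal F$ be a family of subsets of a finite set, closed under taking subsets, and let $w:\mathcal F\to(0,\infty)$. Let $\nu$ be the distribution on $\mathcal F$ with $\nu(T)\propto\lambda^{|T|}w(T)$.

For $T\in\mathcal F$ and $0<s\le\lambda$, let $\nu_{T,s}$ give each member $T'\supseteq T$ of $\mathcal F$ a probability proportional to $s^{|T'\setminus T|}w(T')$. For $T+v\in\mathcal F$, let $m_v$ be the probability under $\nu_{T,s}$ that $v\in T'$.

Let $\phi(x)$ be $x^2$ or $x\log x$. In the second case all functions are taken to be positive. Put
$$\mathrm{Ent}^\phi f=\mathbf E\,\phi(f)-\phi(\mathbf Ef),\qquad D_\phi(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y).$$
Thus $\mathrm{Ent}^\phi$ is the variance $\mathrm{Var}$ or the entropy $\mathrm{Ent}$.

The following result is the field dynamics method of [7, 9], in the limiting form used in [4]. We include its short proof.

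**Theorem 1.1** *Suppose that, for all $T$, $s$ and $f$, the distribution $\nu_{T,s}$ satisfies*
$$\sum_v m_v\,D_\phi\big(\mathbf E[f\mid v\in T'],\,\mathbf Ef\big)\le K(s)\,\mathrm{Ent}^\phi f. \tag{1}$$
*Then*
$$\mathrm{Ent}^\phi_\nu f\le\exp\Big(\int_0^\lambda\frac{K(s)-1}{s}\,ds\Big)\sum_{T+v\in\mathcal F}\nu(T+v)\,D_\phi\big(f(T+v),f(T)\big).$$

**Proof.** Let $Z_T(s)$ be the normalising constant of $\nu_{T,s}$, and let $f_T$ be the mean of $f$ under $\nu_{T,s}$. Define
$$\Phi(s)=\sum_T(\lambda-s)^{|T|}Z_T(s)\,\mathrm{Ent}^\phi_{\nu_{T,s}}f .$$
By the binomial theorem, $\Phi(s)+\sum_T(\lambda-s)^{|T|}Z_T\,\phi(f_T)$ does not depend on $s$. Also $Z_T'=\sum_vZ_{T+v}$ and $(Z_Tf_T)'=\sum_vZ_{T+v}f_{T+v}$. Differentiating gives
$$\Phi'(s)=\sum_T(\lambda-s)^{|T|}\sum_vZ_{T+v}\,D_\phi(f_{T+v},f_T).$$
Since $m_v=sZ_{T+v}/Z_T$, condition (1) gives $\Phi'(s)\le K(s)\Phi(s)/s$. As $\Phi(0)=0$, it follows that
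$$\Phi(\lambda)\le\lambda\,\Phi'(0)\exp\int_0^\lambda\frac{K(s)-1}{s}\,ds.$$
Now divide by $Z_\emptyset(\lambda)$. $\square$

**Remark 1.1** Let $X_v$ be the indicator that $v$ is present. For $\phi(x)=x^2$, condition (1) holds whenever
$$\mathrm{Var}\Big(\sum_va_vX_v\Big)\le K(s)\sum_vm_va_v^2\quad\text{for all }a.$$
To see this, take $a_v=\mathbf E[f\mid v\in T']-\mathbf Ef$. Then $\sum m_va_v^2=\mathrm{Cov}(f,\sum a_vX_v)$, and the Cauchy–Schwarz inequality gives (1). A bound of this kind is a form of *spectral independence* [2].

## 2 Known results for the insert/delete/drag chain

Let $G=(V,E)$ have $n$ vertices, and let $\mathcal I(G)$ be its set of independent sets. We write $N(S)$ for the set of neighbours of a vertex set $S$, and $N[S]=S\cup N(S)$. The partition function of an induced subgraph $H$ is $Z(H)$.

From the state $X$, the chain $\mathcal M(\mathcal I(G))$ of [14] picks a uniformly random vertex $v$ and acts as follows.

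- If $v\in X$, it deletes $v$ with probability $1/(1+\lambda)$.
- If $v\notin X$ has no neighbour in $X$, it inserts $v$ with probability $\lambda/(1+\lambda)$.
- If $v\notin X$ has exactly one neighbour $u$ in $X$, it replaces $u$ by $v$ with probability $\lambda/(4(1+\lambda))$.

In all other cases the state is unchanged. The third move is the *drag*, and omitting it gives the *insert/delete chain*. Both chains are reversible with respect to $\pi$.

Let $P$ be the transition matrix of $\mathcal M(\mathcal I(G))$, with second largest eigenvalue $\beta_1$. The *relaxation time* is $\tau_{\rm rel}=1/(1-\beta_1)$. The *mixing time* $\tau(\varepsilon)$ is the number of steps needed to come within total variation distance $\varepsilon$ of $\pi$ from every initial state. We take $0<\varepsilon\le1/2$ throughout.

**Theorem 2.1** ([14, Theorem 3.1]) *If $G$ has maximum degree at most $\Delta$, where $\Delta\ge3$, and $\lambda<2/(\Delta-2)$, then*
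$$\tau(\varepsilon)\le\frac{2(1+\lambda)}{2-(\Delta-2)\lambda}\,n\log(n\varepsilon^{-1}).$$

For a function $f$ on $\mathcal I(G)$, define
$$\mathcal E_0(f)=\sum_{X,v}\lambda\,\pi(X)\big(f(X+v)-f(X)\big)^2,$$
$$\mathcal E_1(f)=\sum_{X,\ \{u,v\}\in E}\lambda^2\pi(X)\big(f(X+u)-f(X+v)\big)^2 .$$
The sums include only those terms in which every set that appears is independent. Put $\mathcal E=\mathcal E_0+\mathcal E_1/4$. The Dirichlet form of $P$ is $\mathcal E/((1+\lambda)n)$. Hence
$$\mathrm{Var}_\pi f\le\Gamma\,\mathcal E(f)\ \text{ for all }f\quad\Longrightarrow\quad\tau_{\rm rel}\le\Gamma(1+\lambda)n. \tag{2}$$

The insert/delete chain is an average of projections, and the drags from any state have total probability at most $1/4$. So every eigenvalue of $P$ is at least $-1/2$. Also $\pi(X)\ge(1+\lambda^*)^{-n}$, where $\lambda^*=\max\{\lambda,\lambda^{-1}\}$. The usual spectral estimate [20, Chapter 12] now gives
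$$\tau(\varepsilon)\le\Big\lceil\max\{\tau_{\rm rel},2\}\,\big(n\log(1+\lambda^*)+\log\varepsilon^{-1}\big)\Big\rceil. \tag{3}$$

To obtain bounds of order $n\log n$ we use entropy.

**Theorem 2.2** *Let $\lambda\le4$ and $\Gamma\ge1$. Suppose that every positive $f$ satisfies*
$$\mathrm{Ent}_\pi f\le\Gamma\sum_{X,v}\pi(X+v)\big(f(X+v)-f(X)\big)\log\frac{f(X+v)}{f(X)}.$$
*Then $\tau(\varepsilon)=O(\Gamma^2n\log(n\varepsilon^{-1}))$, with an absolute implied constant.*

**Proof.** If $\lambda\le1/(2n)$, apply Theorem 2.1 with $\Delta=\max\{n,3\}$. Otherwise $\log(1/\pi(X))\le2n^2$ for all $X$.

Drags contribute nonnegative terms to the Dirichlet form of $f$ and $\log f$. So $P$ satisfies a modified logarithmic Sobolev inequality with constant $\rho=1/(5\Gamma n)$. This has two standard consequences [3]. The first is $1-\beta_1\ge\rho/2$. The second is that relative entropy decays at rate $\rho$ under $H_t=e^{t(P-I)}$. By Pinsker's inequality, $d_{\rm TV}(H_t(X,\cdot),\pi)\le ne^{-\rho t/2}$.

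For an integer $t\ge1$, a Poisson variable of mean $t$ equals $t$ with probability at least $1/(e\sqrt t)$. Thus $P^t\le e\sqrt t\,H_t$ entrywise. We may therefore write $P^t(X,\cdot)=\mu_1+\mu_2$, where $0\le\mu_1\le e\sqrt t\,\pi$ and $\mu_2\ge0$ has total mass at most $e\sqrt t\,ne^{-\rho t/2}$.

Run the chain for $t$ more steps, and apply the eigenvalue bounds to $\mu_1$. This gives
$$d_{\rm TV}(P^{2t}(X,\cdot),\pi)\le e\sqrt t\,(n+1)e^{-\rho t/2}\le e(n+1)\rho^{-1/2}e^{-\rho t/4},$$
and the result follows. $\square$

## 3 The chain on claw-free graphs

Let $\kappa(G)$ be the maximum, over induced paths $Q$ of $G$, of the number of vertices $v$ for which $Q+v$ induces a cycle of even length. This number is at most the maximum degree, and it does not increase on passing to an induced subgraph. It is zero for chordal graphs, and at most one for the line graph of any simple graph.

Let $X$ and $Y$ be independent samples from $\pi$. By a *component* we mean a component of the subgraph induced by $X\triangle Y$. In a claw-free graph, each component is a path (possibly a single vertex) or an even cycle. Define
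$$\Sigma_{\rm path}(f)=\frac12\,\mathbf E\sum_{\text{path components }C}\big(f(X)-f(X\triangle C)\big)^2,$$
and define $\Sigma_{\rm cyc}(f)$ in the same way from the cycles.

**Theorem 3.1** *Let $G$ be claw-free, let $\kappa=\kappa(G)$, and let $\lambda>0$. Then every $f$ satisfies*
$$\Sigma_{\rm path}(f)\le16\,\mathcal E(f),\qquad\mathrm{Var}_\pi f\le16(1+2\lambda\kappa)\,\mathcal E(f).$$
*In particular, $\tau_{\rm rel}\le16(1+\lambda)(1+2\lambda\kappa)\,n$.*

**Proof.** Condition on $X\cap Y$ and $X\cup Y$. Then $X$ is determined by a vector $\sigma$ of independent uniform signs, one for each component, and $Y$ corresponds to $-\sigma$. Let $\sigma^C$ be $\sigma$ with coordinate $C$ reversed. Expanding in characters shows that any function $g$ of the signs satisfies
$$\mathbf E\big(g(\sigma)-g(-\sigma)\big)^2\le\sum_C\mathbf E\big(g(\sigma)-g(\sigma^C)\big)^2. \tag{4}$$
Since $\mathrm{Var}_\pi f=\frac12\mathbf E(f(X)-f(Y))^2$, we obtain $\mathrm{Var}_\pi f\le\Sigma_{\rm path}+\Sigma_{\rm cyc}$.

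For $S\subseteq V$ put $\zeta(S)=Z(G-N[S])/Z(G)$. If $W$ is a sample from $\pi$ and $I\subseteq S$ is independent, then
$$\mathrm{Prob}\big[W\cap N[S]=I\big]=\lambda^{|I|}\zeta(S). \tag{5}$$

Let $C$ be an induced path or even cycle, with colour classes $C_1$ and $C_2$. It is a component exactly when $X\cap N[C]$ and $Y\cap N[C]$ are $C_1$ and $C_2$, in some order. Hence $\Sigma_{\rm path}$ and $\Sigma_{\rm cyc}$ are the sums, over such paths and cycles respectively, of
$$\lambda^{|C|}\zeta(C)\sum_{R\in\mathcal I(G-N[C])}\pi(R)\,\Phi(C,R)^2,\qquad\Phi(C,R)=f(R\cup C_1)-f(R\cup C_2). \tag{6}$$

*Two sweeps of a path.* Let $C=(v_1,\dots,v_L)$, and ignore any vertex whose index lies outside $\{1,\dots,L\}$. For $0\le i\le L$, put
$$R_i=R\cup\{v_{i-2},v_{i-4},\dots\}\cup\{v_{i+3},v_{i+5},\dots\},\qquad\xi_i=f(R_i+v_i)-f(R_i+v_{i+1}).$$
Thus $\xi_i$ is the change in $f$ under a drag if $0<i<L$, and under an insertion or deletion otherwise.

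We have $R_i+v_{i+1}=R_{i-2}+v_{i-2}$ for $i\ge2$. So the sum of $\xi_i$ over even $i$ telescopes, as does the sum over odd $i$. One of these sums equals $\Phi(C,R)$ and the other equals $-\Phi(C,R)$. Therefore, for any positive weights with $\omega_{ij}\omega_{ji}=1$,
$$\Phi(C,R)^2=-\sum_{i\text{ even},\ j\text{ odd}}\xi_i\xi_j\le\frac12\sum_{j-i\text{ odd}}\omega_{ij}\,\xi_i^2 .$$
We choose $\omega_{i,i+1}=1$ and
$$\omega_{ij}=\frac{\zeta(\{v_{i+2},\dots,v_j\})}{\zeta(\{v_{i+1},\dots,v_{j-1}\})}\qquad(j\ge i+3).$$
Reversing the path turns the terms with $j<i$ into the terms with $j>i$, with the weights given by the same formulae. It follows that
$$\Sigma_{\rm path}\le\sum_{C\text{ directed}}\ \sum_R\lambda^{|C|}\zeta(C)\,\pi(R)\sum_{j>i,\ j-i\text{ odd}}\omega_{ij}\,\xi_i^2. \tag{7}$$

*The load on one move.* Fix $A=R_i$, $a=v_i$ and $b=v_{i+1}$, where $a$ is absent if $i=0$. We collect all terms of (7) which have these values. In such a term $R=A\setminus C$, so the term is determined by $C$ and $j$. Put
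$$W_C=C\setminus(A\cup\{a,b\})=\{v_{i-1},v_{i-3},\dots\}\cup\{v_{i+2},v_{i+4},\dots\},$$
and let $F_C$ be the event $W\cap N[C]=W_C$.

By (5), $\lambda^{|C|}\zeta(C)\pi(R)\,\xi_i^2$ equals $\mathrm{Prob}[F_C]$ times the term of $\mathcal E_1$ belonging to this move. If $a$ is absent, the same holds with $\mathcal E_0$. It remains to bound the *load*
$$\sum_C\mathrm{Prob}[F_C]\sum_{j}\omega_{ij}.$$

When $F_C$ occurs, $C$ is the component containing $b$ of the subgraph induced by $A\cup W\cup\{a,b\}$. So the events $F_C$ are disjoint, and the terms with $j=i+1$ contribute at most $1$ to the load.

Group the other terms according to the segment $Q=(v_{i+2},\dots,v_j)$, and put $W_Q=\{v_{i+2},v_{i+4},\dots,v_{j-1}\}$. The event $F_C$ implies that
$$W\cap N[\{v_{i+1},\dots,v_{j-1}\}]=W_Q .$$
By disjointness and (5), the terms with a given $Q$ contribute at most
$$\lambda^{|W_Q|}\,\zeta(\{v_{i+1},\dots,v_{j-1}\})\,\omega_{ij}=\lambda^{|W_Q|}\zeta(Q)=\mathrm{Prob}\big[W\cap N[Q]=W_Q\big].$$

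On this last event, $Q$ is the component containing $v_{i+2}$ of the subgraph induced by $A\cup W$. So, for a given $W$, the segment $Q$ is determined by its first vertex, which lies in $W\cap N(b)$. As $G$ is claw-free, there are at most two such vertices. If $a$ is present, then $v_{i+2}$ lies in the clique $N(b)\setminus N[a]$, and there is at most one.

The load is therefore at most $3$ for an insertion, and at most $2$ for each of the two directions of a drag. This proves
$$\Sigma_{\rm path}\le3\mathcal E_0+4\mathcal E_1\le16\,\mathcal E. \tag{8}$$

*Cycles.* For each induced even cycle $C$, fix a vertex $v\in C_1$. Put $Q=C-v$ and $A=R\cup(C_1-v)$. Then
$$\Phi(C,R)^2\le2\big(f(A+v)-f(A)\big)^2+2\,\Phi(Q,R)^2 .$$
In (6), the squared difference in the first term has coefficient $\pi(A+v)\,\mathrm{Prob}[W\cap N[C]=C_2]$. For fixed $A$ and $v$ these events are disjoint, as before. So the first terms contribute at most $2\mathcal E_0$.

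For the second terms, note that $\zeta(C)\le\zeta(Q)$, and that each $Q$ comes from at most $\kappa$ cycles. They contribute at most $2\lambda\kappa\,\Sigma_{\rm path}$. With (8), we obtain
$$\mathrm{Var}_\pi f\le(1+2\lambda\kappa)(3\mathcal E_0+4\mathcal E_1)+2\mathcal E_0\le16(1+2\lambda\kappa)\,\mathcal E .$$
The bound on $\tau_{\rm rel}$ follows from (2). $\square$

**Remark 3.1** The drags are essential. Take three cliques of sizes $k$, $k^2$ and $k$, join the middle clique completely to the other two, and let $\lambda=1$. This graph is claw-free and chordal, so $\tau_{\rm rel}\le32n$.

Now let $f$ indicate that $X$ meets an outer clique. Then $\mathrm{Var}_\pi f\ge1/5$. Under the insert/delete chain, $f$ changes only in moves to or from the empty set, so its Dirichlet form is at most $1/(2kn)$. That chain therefore has relaxation time $\Omega(n^{3/2})$.

**Remark 3.2** On line graphs, $\mathcal M(\mathcal I(G))$ is essentially the Jerrum–Sinclair chain. For the matchings of a simple graph with $m$ edges, Theorem 3.1 gives $\tau_{\rm rel}\le16(1+\lambda)(1+2\lambda)m$, with no dependence on the degrees. For fixed $\lambda$, near-linear bounds for matchings were obtained in [6], with a factor quadratic in the maximum degree, and we understand that [23] removes this factor. We make no claim of priority for matchings at fixed $\lambda$.

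## 4 Correlations in graphs with claws

From now on $\Delta\ge3$, $d=\Delta-1$ and $\lambda_c=\lambda_c(\Delta)$. Let $B$ be the set of claw centres of $G$, and assume that every vertex of $B$ has degree at most $\Delta$. Let $D\ge1$ be an upper bound on all the degrees. We use the same set $B$ for every induced subgraph of $G$.

Three simple facts will be used repeatedly.

- $\lambda_c\le4$, $d\lambda_c\le8$ and $\Delta\lambda_c\le12$.
- If $x\notin B$ and $w$ is a neighbour of $x$, then $N(x)\setminus N[w]$ is a clique.
- Every vertex has at most $2\Delta$ neighbours in $B$. For $x\notin B$, this holds because $N(x)\cap B$ is dominated by at most two of its members.

In this section each vertex $v$ has its own fugacity $z_v$.

**Theorem 4.1** *Let $0<\theta<1$ and $\lambda_0\le\lambda_c$. Suppose that $0<z_v\le\lambda_0$ for all $v$, and that $z_v\le\theta\lambda_c$ for $v\in B$. Let $X$ be drawn from the hard-core model on an induced subgraph of $G$, with marginals $m_v$. Then*
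$$\mathrm{Var}\Big(\sum_va_vX_v\Big)\le(1+\eta)\sum_vm_va_v^2$$
*in each of the following cases:*

1. *$a$ is supported on $B$, and $\eta=12000\sqrt\theta/(1-\theta)$;*
2. *$a$ is arbitrary, and $\eta=12000(2+\lambda_0D)/(1-\theta)$;*
3. *$a$ is arbitrary, $\lambda_0D\le1/2$, and $\eta=2\lambda_0D$.*

**Proof.** Put $b=0$ in case 1 and $b=1$ otherwise. Fix a vector $a$ with $|a_v|\le1$ on $B$ and $|a_v|\le b$ off $B$. Replace each $z_v$ by $z_ve^{\epsilon a_v}$, and let a dot denote the derivative at $\epsilon=0$. For an induced subgraph $H$, a vertex $v$ of $H$ and a vertex set $S$, define
$$R(H,v)=\frac{z_vZ(H-N[v])}{Z(H-v)},\qquad p(H,v)=\frac{R(H,v)}{1+R(H,v)},\qquad\psi(H,S)=\frac{Z(H-S)}{Z(H)},$$
$$h(H,v)=\frac{|\dot R(H,v)|}{R(H,v)},\qquad g(H,S)=\frac{|\dot\psi(H,S)|}{\psi(H,S)}.$$

Since $R(H,v)=z_v\,\psi(H-v,N(v))$, we have
$$h(H,v)\le|a_v|+g(H-v,N(v)). \tag{9}$$
Also $|\mathrm{Cov}(X_v,\sum_ua_uX_u)|=p(1-p)\,h(H,v)$, where $p=p(H,v)=m_v$. So it suffices to show that $h(H,v)\le1+\eta$ for all such $a$. For then the matrix $(\mathrm{Cov}(X_v,X_u)/m_v)$, restricted to $B$ in case 1, has absolute row sums at most $1+\eta$. The same bound then holds for its eigenvalues.

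*Two ways of emptying a set.* The first is to remove one vertex at a time, as in [28]. This uses
$$g(H,S\cup S')\le g(H,S)+g(H-S,S'),\qquad g(H,\{x\})=p(H,x)\,h(H,x). \tag{10}$$
Case 3 follows at once, since (9) and (10) give $\max h\le1+\lambda_0D\max h$.

The second is to remove all of $S\subseteq V(H)$ together. Order $S$. For an independent set $I\subseteq S$ and $x\in I$, let $H_{I,x}$ be obtained from $H$ by deleting $S-x$ and the neighbours of all earlier members of $I$. Then
$$\frac1{\psi(H,S)}=\sum_I\prod_{x\in I}R(H_{I,x},x).$$
The term for $I$ is proportional to the probability that $X\cap S=I$. Differentiating, we obtain
$$g(H,S)\le\mathbf E\sum_{x\in I}h(H_{I,x},x),\qquad I=X\cap S. \tag{11}$$
When $S$ is a clique, this is the familiar recursion for claw-free graphs and hypergraph matchings [13, 27].

*Numerical estimates.* The function $k(y)=1/d+(1-y/d)^{-d}/(d\lambda_c)$ is convex on $[0,d)$, and $k(1)=k'(1)=1$. Thus $k(y)\ge y$. This is the contraction inequality of [21], in the form given in [11].

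Let $\varrho=\lambda_c(1-y/d)^d$, so that $\varrho\le4$ and $1/k(y)=d\varrho/(1+\varrho)$. It follows that
$$dy\,\frac{\theta\varrho}{1+\theta\varrho}\le\frac{\theta(1+\varrho)}{1+\theta\varrho}\le\gamma^2,\qquad\text{where }\gamma^2=1-\frac{1-\theta}5 . \tag{12}$$

Put $p_*=\lambda_c/(1+\lambda_c)$ and $U=dp_*$. Let $c=2/3$ if $d=2$, and $c=(d+3)/(4d)$ if $d\ge3$. We claim that
$$U\le4,\qquad c^2\ge\max\Big\{\frac{U}{d^2},\frac{(d+3)^2}{16d^2}\Big\},\qquad\text{and, for }d\ge3,\quad c^2U^2\le1-(1-p_*)^d. \tag{13}$$

For $d=2$ we have $U=8/5$, and the claims are immediate. For $d\ge3$ we have $1/\lambda_c=(d-1)(1-1/d)^d\ge8(d-1)/27$. Hence
$$cU\le\frac{27(d+3)}{4(8d+19)}\le\frac{81}{86}.$$
So $U<4d/(d+3)\le(d+3)^2/16$, which gives the first two claims. Next, $\lambda_c>e/(d-1)$, so the first four terms of the binomial expansion give
$$(1+\lambda_c)^d\ge1+e+e^2/2+e^3/8>9.$$
The last claim now follows from $(81/86)^2<8/9$.

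Finally, set
$$M=\frac{480\big(\sqrt\theta+b(1+\lambda_0D)\big)}{1-\theta}.$$
As $1-\gamma\ge(1-\theta)/10$ and $c\ge1/4$, we have
$$(1-\g%
amma)M\ge\sqrt{8\theta},\qquad(1-\gamma)cM\ge12\theta+b(1+\lambda_0D). \tag{14}$$

*The induction.* We prove two statements together, by induction on the number of vertices of $H$.

**(A)** If $w\notin B$ and the neighbours of $w$ in $H$ form a clique, then $h(H,w)\le cM$.

**(B)** Suppose that $w\in B$ has $\ell\le d$ neighbours in $H$, and write $\psi(H-w,N(w))=(1-q)^\ell$, with $q=0$ if $\ell=0$. Then $g(H-w,N(w))\le M\ell\sqrt{q/d}$.

We first record two consequences of (B). With $y=\ell q$, the arithmetic-geometric mean inequality gives $(1-q)^\ell\le(1-y/d)^d$. So (12) gives $dy\,p(H,w)\le\gamma^2$. Also $q\le p_*$. By (9) and (13), statement (B) therefore implies
$$h(H,w)\le1+\frac{\gamma M\sqrt\ell}{d\sqrt{p(H,w)}},\qquad h(H,w)\le1+2M. \tag{15}$$

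*Proof of (A).* Let $K$ be the clique of neighbours of $w$ in $H$. For $x\in K$, let $R_x$, $p_x$ and $h_x$ be the values at $x$ in the graph $H-w-(K-x)$. Let $k=|K\cap B|$, and put
$$r=\sum_{x\in K\cap B}R_x,\qquad r'=\sum_{x\in K\setminus B}R_x .$$

If $x\in K\setminus B$, then (A) applies to $x$ and gives $h_x\le cM$. If $x\in K\cap B$, then $x$ has at most $\Delta-k$ remaining neighbours. In particular $k\le\Delta$, so $r\le12\theta$. Now $R_x/\sqrt{p_x}=\sqrt{R_x(1+R_x)}$, so (15) and the Cauchy–Schwarz inequality give
$$\sum_{x\in K\cap B}R_xh_x\le r+\frac{\gamma M}{d}\sqrt{(\Delta-k)\,r\,(k+r)} .$$

The square root is at most $cd(1+r)$, as we now check. For $k=0$ it is zero. For $k=1$, use $r/(1+r)\le p_*$ and (13). For $k\ge2$, use (13) together with
$$(k+2)(1+r)^2-4r(k+r)=(k-2)(r-1)^2+4>0,\qquad(\Delta-k)(k+2)\le\frac{(d+3)^2}4 .$$

Substituting into (11), and using (14) and $1+r+r'\le1+\lambda_0D$, we obtain
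$$g(H-w,K)\le\frac{cMr'+r+\gamma cM(1+r)}{1+r+r'}=cM-\frac{(1-\gamma)cM(1+r)-r}{1+r+r'}\le cM-b .$$
With (9), this proves (A).

*Proof of (B).* First remove the neighbours of $w$ which lie in $B$, one at a time. Suppose that such a vertex has occupation probability $p$ at the moment it is removed. Then $dp\le8\theta$. By (10), (15) and (14), its contribution to $g$ is at most
$$p+\gamma M\sqrt{p/d}\le M\sqrt{p/d}. \tag{16}$$

Let $H'$ be what remains of $H-w$. Let $S$ be the set of neighbours of $w$ in $H'$, and put $s=|S|$.

If $d=2$, then the three neighbours of $w$ in $G$ are pairwise nonadjacent. So (A) applies to each vertex of $S$ when these are also removed one at a time. Each contributes at most $cMp\le M\sqrt{p/d}$, since $c^2U<1$. This is again the bound (16).

If $d\ge3$ and $s\ge1$, we use (11) instead. Statement (A) applies to every term, so $g(H',S)\le cM\,\mathbf E|I|$. Write $\psi(H',S)=(1-q_S)^s$. Then $\mathrm{Prob}[I\ne\emptyset]\le sq_S$, and also $\mathbf E|I|\le sp_*$.

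Deleting one vertex of $I$ from the configuration shows that
$$(j+1)\,\mathrm{Prob}[|I|=j+1]\le\lambda_c(d-j)\,\mathrm{Prob}[|I|=j].$$
Hence the law of $|I|$ has a nonincreasing density with respect to $\mathrm{Bin}(d,p_*)$. This remains true when both laws are conditioned on being positive. Therefore
$$\mathbf E\big[|I|\ \big|\ I\ne\emptyset\big]\le\frac{U}{1-(1-p_*)^d}.$$
Multiplying the two bounds on $\mathbf E|I|$ and using (13), we find
$$c^2\,(\mathbf E|I|)^2\le c^2\cdot sp_*\cdot\frac{sq_SU}{1-(1-p_*)^d}\le\frac{s^2q_S}{d}.$$
So $S$ contributes at most $s$ terms of the form (16), each with $p=q_S$.

In every case we have found numbers $p_1,\dots,p_\ell$ such that
$$\prod_i(1-p_i)=(1-q)^\ell,\qquad g(H-w,N(w))\le M\sum_i\sqrt{p_i/d}.$$
The arithmetic-geometric mean inequality gives $\sum_ip_i\le\ell q$, and (B) follows by the Cauchy–Schwarz inequality.

*An arbitrary vertex.* Apply (11) to $H-v$, with $S$ the set of neighbours of $v$ in $H$. A term with $x\notin B$ is at most $cM\le2M$, by (A). A term with $x\in B$ is at most $1+2M$, by (15).

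We have $\mathbf E|I|\le12$ if $v\in B$, and $|I|\le2$ otherwise. Also $\mathbf E|I\cap B|\le2\Delta\theta\lambda_c\le M$. So $h(H,v)\le1+25M$, which proves cases 1 and 2. $\square$

## 5 The chain on graphs with claws

We can now prove the main result.

**Theorem 5.1** *Let $\Delta\ge3$, and let $G$ be a graph on $n$ vertices in which every claw centre has degree at most $\Delta$. Then $\mathcal M(\mathcal I(G))$ is rapidly mixing for $0<\lambda\le\lambda_c(\Delta)$. More precisely, there is an absolute constant $C$ such that the following hold for all $0<\delta<1$.*

*(i) If $\lambda\le(1-\delta)\lambda_c(\Delta)$, then*
$$\tau_{\rm rel}\le(2/\delta)^C\,\big(1+\lambda\kappa(G)\big)\,n .$$

*(ii) If $\lambda\le(1-\delta)\lambda_c(\Delta)$, and all degrees of $G$ are at most $D$, where $D\ge1$ and $\lambda D\le L$, then*
$$\tau(\varepsilon)\le C_{\delta,L}\,n\log(n\varepsilon^{-1}),$$
*where $C_{\delta,L}$ depends only on $\delta$ and $L$.*

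*(iii) If $\lambda\le\lambda_c(\Delta)$, then $\tau_{\rm rel}\le(2n)^C$.*

**Proof of (i).** For an independent set $T\subseteq B$, let $H_T=G-B-N(T)$. This graph is claw-free. Given $X\cap B=T$, the rest of $X$ has the hard-core distribution on $H_T$.

Let $\nu$ be the law of $X\cap B$. Put $f^T(\cdot)=f(T\cup\cdot)$ and $\bar f(T)=\mathbf E_{H_T}f^T$. The $\nu$-average of the forms $\mathcal E(f^T)$ on the graphs $H_T$ consists of those terms of $\mathcal E(f)$ which move no vertex of $B$. So Theorem 3.1 gives
$$\mathrm{Var}_\pi f\le16\big(1+2\lambda\kappa(G)\big)\,\mathcal E(f)+\mathrm{Var}_\nu\bar f. \tag{17}$$

We apply Theorem 1.1 to $\nu$, with $w(T)=Z(H_T)$. Apart from the fixed set $T$, the distribution $\nu_{T,s}$ is the marginal on $B$ of the hard-core model on $G-N[T]$, with fugacity $s$ on $B$ and $\lambda$ elsewhere. By Remark 1.1 and case 1 of Theorem 4.1, we may take
$$K(s)=1+\frac{12000\sqrt\theta}{1-\theta},\qquad\theta=\frac s{\lambda_c}.$$
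Since $\int_0^{1-\delta}\theta^{-1/2}(1-\theta)^{-1}\,d\theta\le\log(4/\delta)$, this gives
$$\mathrm{Var}_\nu\bar f\le(4/\delta)^{12000}\sum_{T,v}\nu(T+v)\big(\bar f(T+v)-\bar f(T)\big)^2. \tag{18}$$

Fix $T$, and take all probabilities in the hard-core model on $H_T$. Let $A_v$ be the event that $N(v)$ is unoccupied, and let $\psi_v$ be its probability. Then $\nu(T+v)=\lambda\psi_v\,\nu(T)$, and
$$\bar f(T+v)-\bar f(T)=\mathbf E\big[f^{T+v}-f^T\ \big|\ A_v\big]+\frac{\mathrm{Cov}(f^T,\mathbf 1_{A_v})}{\psi_v}.$$
By Jensen's inequality, the sum in (18) is therefore at most
$$2\,\mathcal E_0(f)+2\lambda\sum_T\nu(T)\sum_v\frac{\mathrm{Cov}(f^T,\mathbf 1_{A_v})^2}{\psi_v}. \tag{19}$$

To bound the covariance, let $X$ and $Y$ now be independent samples on $H_T$. Then
$$\mathrm{Cov}(f^T,\mathbf 1_{A_v})=\mathbf E\big[\mathbf 1_{A_v}(X)\,\big(f^T(X)-f^T(Y)\big)\big].$$
Condition on $X\cap Y$ and $X\cup Y$, as in Section 3. We need consider only those values for which $X\in A_v$ is possible. Let $J$ be the set of components which meet $N(v)$. The event $X\in A_v$ then says that the signs $\sigma_J$ of these components take one particular value $\sigma^*$.

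We claim that every $C\in J$ is a path with an end in $N(v)$. Take a configuration with $X\in A_v$, and let $u\in C\cap N(v)$. Then $u\in Y$. The neighbours of $u$ in $C$ lie in $X$, so they are adjacent neither to each other nor to $v$. If there were two of them, then together with $v$ they would form a claw centred at $u$. This is impossible because $u\notin B$, and the claim follows.

Let $g(\sigma_J)$ be the conditional mean of $f^T(X)$ given $\sigma_J$. The conditional expectation of $\mathbf 1_{A_v}(X)(f^T(X)-f^T(Y))$ is $2^{-|J|}(g(\sigma^*)-g(-\sigma^*))$. The conditional probability of $X\in A_v$ is $2^{-|J|}$. So the Cauchy–Schwarz inequality gives
$$\frac{\mathrm{Cov}(f^T,\mathbf 1_{A_v})^2}{\psi_v}\le\mathbf E\Big[2^{-|J|}\big(g(\sigma^*)-g(-\sigma^*)\big)^2\Big],$$
where the values which we have excluded contribute zero.

The quantity in brackets is at most half the mean of $(g(\sigma_J)-g(-\sigma_J))^2$ over $\sigma_J$. By (4), Jensen's inequality and the claim,
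$$\frac{\mathrm{Cov}(f^T,\mathbf 1_{A_v})^2}{\psi_v}\le\frac12\,\mathbf E\sum_{\substack{\text{path components }C\\ \text{with an end in }N(v)}}\big(f^T(X)-f^T(X\triangle C)\big)^2 .$$

A path has at most two ends, and each has at most $2\Delta$ neighbours in $B$. So the sum over $v$ of the right-hand side is at most
$$4\Delta\,\Sigma_{\rm path}(f^T)\le64\Delta\,\mathcal E(f^T),$$
by Theorem 3.1. Since $\lambda\Delta\le12$, the expression (19) is at most $1538\,\mathcal E(f)$. Part (i) now follows from (17), (18) and (2).

**Proof of (ii).** We apply Theorem 1.1 to $\pi$ itself, with $\phi(x)=x\log x$. Condition (1) is then a form of *entropic independence* [1]. As in [1, 8, 9], we obtain it from a bound on the partition function under a change of fugacities.

Fix an induced subgraph $H$ and $0<s\le\lambda$, and let $m_v$ be the marginals at fugacity $s$. Put $\alpha=\delta/2$. Apply cases 2 and 3 of Theorem 4.1 with $\theta=1-\delta/2$ and $\lambda_0=(1+\alpha)s$. They show that, for all positive fugacities up to $(1+\alpha)s$, the variance bound holds with
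$$\eta=C_1sD,$$
where $C_1$ depends only on $\delta$ and $L$. Also $s\le\omega m_v$, where $\omega=(1+s)^{D+1}\le e^{2L}$. Define
$$\beta=\eta\omega,\qquad K=K(s)=1+\max\Big\{2\beta,\ \frac{\log\omega}{\log(1+\alpha)}\Big\}.$$
Then $K(s)\le1+C_2sD$, where $C_2$ depends only on $\delta$ and $L$. We claim that, whenever every $u_v>-1$,
$$\log\mathbf E\prod_{v\in X}(1+u_v)\le\sum_vm_v\,\frac{(1+u_v)^K-1}{K}. \tag{20}$$

Let $\bar u_v$ be the point of $[e^{-1/\beta}-1,\ \alpha]$ nearest to $u_v$. Consider $\log Z(H)$ at the fugacities $s(1+y\bar u_v)$, for $0\le y\le1$. Its second derivative in $y$ is
$$\mathrm{Var}\Big(\sum_va_vX_v\Big)-\sum_va_v^2\,\mathbf EX_v,\qquad a_v=\frac{\bar u_v}{1+y\bar u_v}.$$
Since $\mathbf EX_v\le s(1+y\bar u_v)$, this is at most $\eta s\sum_v\bar u_v^2/(1+y\bar u_v)$.

Lowering a fugacity does not increase $Z(H)$. Raising one by $x$ multiplies $Z(H)$ by at most $1+x$. So, by Taylor's formula, the left-hand side of (20) is at most
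$$\sum_vm_v\Big(\bar u_v+\beta\int_0^{\bar u_v}\log(1+x)\,dx+\omega\,(u_v-\bar u_v)_+\Big)=\sum_vm_v\int_0^{u_v}\chi(x)\,dx,$$
where $\chi(x)=(1+\beta\log(1+x))_+$ for $x\le\alpha$, and $\chi(x)=\omega$ for $x>\alpha$.

It remains to check that $\int_0^u\chi(x)\,dx\le\int_0^u(1+x)^{K-1}dx$. For $u\ge0$ this holds pointwise, by the choice of $K$. For $u<0$, substitute $1+x=e^{-y}$. It is then enough to show that
$$\int_0^{y_0}\big((1-\beta y)_+-e^{-2\beta y}\big)\,e^{-y}\,dy\ge0\qquad(y_0>0).$$
The function in parentheses is first positive and then negative, and its integral over $(0,\infty)$ is zero. The weight $e^{-y}\mathbf 1_{y\le y_0}$ is nonincreasing, so the inequality holds. This proves (20).

Now let $f>0$ have mean $1$, and put $q_v=\mathbf E[fX_v]$. The variational formula for entropy gives
$$\sum_vq_v\log(1+u_v)\le\mathrm{Ent}f+\log\mathbf E\prod_{v\in X}(1+u_v).$$
Choose $u_v$ so that $(1+u_v)^K=q_v/m_v$, and apply (20). We obtain
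$$\sum_v\Big(q_v\log\frac{q_v}{m_v}-q_v+m_v\Big)\le K\,\mathrm{Ent}f .$$
By homogeneity, this is condition (1).

Finally, $D_\phi(x,y)\le D_\phi(x,y)+D_\phi(y,x)=(x-y)\log(x/y)$. So Theorem 1.1 gives the hypothesis of Theorem 2.2 with $\Gamma=e^{C_2L}$, and (ii) follows.

**Proof of (iii).** Let $\lambda'=(1-1/(2n))\lambda$. The hard-core distributions at $\lambda$ and $\lambda'$ agree pointwise within a factor of $2$. So the variance at $\lambda$ is at most twice that at $\lambda'$, and the form $\mathcal E$ at $\lambda'$ is at most twice that at $\lambda$. Now apply (i) at $\lambda'$, with $\delta=1/(2n)$ and $\kappa(G)\le n$.

Rapid mixing follows from (iii) and (3) if $\lambda\ge1/(2n)$, and from Theorem 2.1 otherwise. $\square$

**Remark 5.1** The range of $\lambda$ is best possible for every $\Delta$. The hypothesis admits random $\Delta$-regular bipartite graphs. On these, every local chain has exponential mixing time, with high probability, for $\lambda$ just above $\lambda_c(\Delta)$ [24].

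**Remark 5.2** The hypothesis is inherited by induced subgraphs, and $\lambda_c(5)=256/243>1$. So the usual reduction from counting to sampling gives a fully polynomial randomised approximation scheme for the number of independent sets in any graph whose claw centres have degree at most five. This is impossible with six in place of five, unless $\mathrm{NP}=\mathrm{RP}$ [25].

### 5.1 Comparison with earlier bounds

Suppose first that $\Delta$ bounds all the degrees. Then $\lambda\Delta\le12$, so part (ii) gives mixing time $O_\delta(n\log n)$, uniformly in $\Delta$. This matches the range and order obtained for the insert/delete chain in [8, 9]. Since $2/(\Delta-2)<(2/e)\lambda_c(\Delta)$, it also contains Theorem 2.1, up to an absolute constant.

Suppose next that the maximum degree $D$ is larger than $\Delta$. The bounds of [5, 8, 9, 12] need $\lambda\le\lambda_c(D)$, which is about $e/D$. Theorem 5.1 needs only $\lambda\le\lambda_c(\Delta)$. For example, if all claw centres have degree three, then the mixing time is $O(n\log n)$ for every fixed $D$ and every fixed $\lambda<4$. It remains polynomial when $D$ grows with $n$.

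The condition of [4] is $\lambda<1/(\Lambda-1)$, where $-\Lambda$ is the least eigenvalue of $G$. The graphs of Remark 3.1 show that $\Lambda$ is unbounded on our class. The results of [15] require the induced bipartite subgraphs to have bounded pathwidth, and those of [17] exclude a subdivided claw. Our class contains every graph of maximum degree $\Delta$, so it satisfies neither requirement.

One family covered by Theorem 5.1 comes from matchings in a hypergraph. These are the independent sets of the intersection graph of its edges, in which an edge of size two is never a claw centre. So it is enough that each edge of size three or more meets at most $\Delta$ other edges. The edges of size two may otherwise form an arbitrary multigraph.

Some limitations remain. The constants are large, and we have not tried to optimise them. When $\lambda D$ is unbounded, our mixing time bound comes from (3), and is at least a factor $n$ larger than our bound on the relaxation time. The factor $n$ in part (i) cannot be reduced, since a graph with an isolated vertex has $\tau_{\rm rel}\ge n$. We do not know whether the factor $1+\lambda\kappa(G)$, which comes only from the cycles in Theorem 3.1, is necessary.
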